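\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Rd}{\operatorname{Rd}}

\begin{document}
\title[Relaxed optimal transport with nearly linear work]{Relaxed optimal transport via an accelerated descent\\ with nearly linear total work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An optimal transport problem on $N$ points can be relaxed by adding a Bregman divergence.
Takatsu gave a gradient descent for the relaxed problem whose iterates are couplings, without a rate of convergence.
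We construct a process which always holds a coupling and attains the normalized error $\varepsilon$ in $\Ot(\varepsilon^{-1/2})$ parallel steps and $\Ot(N^2+N\varepsilon^{-5/2})$ operations in total, for every convex generator and every strength of the relaxation.
\end{abstract}
\maketitle

\section{Introduction}
Let $C=(c_{ij})\in M_N(\R)$ and let $x,y\in\R^N$ be probability vectors.
A \emph{coupling} is a nonnegative matrix $\Pi=(\pi_{ij})$ with row sums $x$ and column sums $y$.
Let $\gamma\geq0$ and let $f:[0,1]\to\R$ be continuous, convex, and differentiable on $(0,1]$.
The \emph{relaxed optimal transport problem} asks for a coupling minimizing
\[
\F(\Pi):=\sum_{x_iy_j>0}\big(c_{ij}\pi_{ij}+\gamma D_f(\pi_{ij},x_iy_j)\big),
\]
where $D_f(s,s_0):=f(s)-f(s_0)-f'(s_0)(s-s_0)$.
The choice $f(s)=s\log s$ gives the Kullback--Leibler relaxation used by Cuturi~\cite{Cu}.
For other generators, see \cite{DPR,MST,Ta}.

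Takatsu \cite[Theorem~4.2]{Ta} gave a gradient descent which stays among the couplings and converges to the minimizer, assuming that $\gamma>0$ and that $f$ is strictly convex and $C^2$ on $(0,1]$ with $f'(0)=-\infty$.
No rate is given there, and every step reads all $N^2$ entries.
Our aim is a process which takes few steps and, over its whole run, reads an average entry only polylogarithmically often.

As usual, the \emph{work} of a process is its number of operations and the \emph{depth} is its number of parallel steps.
We compute with real numbers, and count an evaluation of $f$ or $f'$ as one operation.
We ask for the error $\varepsilon L$ in $\F$, where $m_{ij}:=\min\{x_i,y_j\}$ and
\[
L:=\max_{i,j}|c_{ij}|+\gamma\max_{x_iy_j>0}\left(f'(m_{ij})-\frac{f(x_iy_j)-f(0)}{x_iy_j}\right).
\]
This number is always finite.
Its second term is $\gamma(1+\log N)$ for $f(s)=s\log s$ with uniform marginals, and is at most $2\gamma$ for $f(s)=s^2$.
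The symbol $\Ot$ hides an absolute constant times an absolute power of $\log(N/\varepsilon)$.

For $\gamma=0$, Jambulapati, Sidford and Tian~\cite{JST} obtained depth $\Ot(1/\varepsilon)$ with work $\Ot(N^2/\varepsilon)$.
Interior point methods have work $\Ot(N^2)$ for linear costs, with depth $\Ot(\sqrt N)$ \cite{BGJV,BLL}.
For $\gamma>0$, the estimates for iterations of Sinkhorn type deteriorate as $\gamma\downarrow0$ (see \cite{CX,Pe} for recent ones), and the Newton method of~\cite{CMTV} takes $\Ot(L/\gamma)$ steps of work $\Ot(N^2)$ in the Kullback--Leibler case.
The flow algorithm of Chen et al.~\cite{CKL} has work $N^{2+o(1)}$ for convex costs supplied with suitable barriers, and that of Wice~\cite{Wi} has nearly linear work for linear costs.
These two are sequential.

We obtain the error $\varepsilon L$ with
\[
\text{depth}\quad\Ot(\varepsilon^{-1/2})\qquad\text{and}\qquad\text{work}\quad\Ot(N^2+N\varepsilon^{-5/2})
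\]
for all $f$ and $\gamma$ as above, by a randomized process which holds a coupling at every moment (Theorem~\ref{main}).
Thus the error after $T$ parallel steps is $\Ot(L/T^2)$ uniformly as $\gamma\downarrow0$, and for $\varepsilon\geq N^{-2/5}$ the entire run costs no more than reading $C$, up to logarithms.
We know of no earlier bound with both properties, even for $\gamma=0$ or for the Kullback--Leibler divergence.
Convergence to the minimizer follows without the assumptions $f\in C^2$ and $f'(0)=-\infty$ (Corollary~\ref{cor}).

Section~2 rewrites the problem as a flow problem.
In Section~3 we show that a well centered approximate solution confines the optimal potential to a weighted $\ell^1$-ball.
Since the potential is also bounded, it lies in a small Euclidean ball, and this gives the depth.
In Section~4 we run an accelerated gradient descent inside the $\ell^1$-ball.
Its trajectory is short in $\ell^1$, so that few rows and columns have to be read again, and this gives the work.

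Several ideas are borrowed.
Taking the cuts of a congestion approximator~\cite{Sh} as coordinates, with an $\ell^1$-bound on the target, comes from Wice~\cite{Wi}.
Expander decompositions, lazy updates and sampling are combined for dense flow problems in~\cite{BLL}.
Our notion of centering imitates the central path, and M\k{a}dry~\cite{Ma} already exploited bounded capacities to shorten path following.

\section{Relaxed problem as a flow problem}
Fix $\varepsilon\in(0,1/2]$.
Until the proof of Theorem~\ref{main}, we assume that $L>0$, that $N\geq1/\varepsilon$, and that $N$ exceeds a large absolute constant.
A computation is \emph{cheap} if it has work $\Ot(N^2)$ and depth $\Ot(1)$.
\emph{With high probability} means with probability at least $1-N^{-c}$ for any prescribed constant $c$.
Inequalities and absolute values of vectors are taken entrywise.
Rows and columns of zero mass are ignored.

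We use a variant of the rounding in~\cite{AWR}.
For a nonnegative matrix $w$ with row sums $x'$ and column sums $y'$, put $\delta(w):=\|x'-x\|_1+\|y'-y\|_1$ and
\[
\theta_i:=(1-x_i/x_i')_+,\qquad \theta_j':=(1-y_j/y_j')_+,\qquad w'_{ij}:=(1-\theta_i)(1-\theta'_j)w_{ij}.
\]
The marginals of $w'$ are at most $x$ and $y$.
Adding the nonnegative matrix of rank at most one which has the missing marginals, we get a coupling $\Rd(w)$.

\begin{lemma}\label{round}
We have $\|\Rd(w)-w\|_1\leq3\delta(w)$.
Let $\psi_{ij}$ be a piecewise linear interpolation of $c_{ij}s+\gamma D_f(s,x_iy_j)$ on $[0,m_{ij}]$, and put $\widehat\F(w):=\sum\psi_{ij}(w_{ij})$.
If $w_{ij}\leq m_{ij}$ for all $i,j$, then
\[
\widehat\F(\Rd(w))\leq\widehat\F(w)+4L\delta(w).
\]
\end{lemma}
\begin{proof}
Both $\sum(\theta_i+\theta_j')w_{ij}$ and $\sum(\theta_i+\theta'_j)x_iy_j$ are at most $\delta(w)$.
Hence the removed mass is at most $\delta(w)$ and the added mass is at most $2\delta(w)$.
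The slopes of $\psi_{ij}$ are at most $L$, so the addition costs at most $2L\delta(w)$.
The interpolation of $\gamma D_f(\cdot,x_iy_j)$ is convex, nonnegative, and at most $Lx_iy_j$ at $0$.
Therefore $\psi_{ij}((1-\theta)s)\leq\psi_{ij}(s)+\theta L(s+x_iy_j)$ for $\theta\in[0,1]$, and the removal costs at most $2L\delta(w)$.
\end{proof}

For a complete bipartite graph with vertices $V=V_1\sqcup V_2$ and edges $E=V_1\times V_2$, define $B:\R^E\to\R^V$ by $(B^\top p)_e:=p_i-p_j$.
Here and below $e=(i,j)$.

\begin{proposition}\label{reduce}
One can cheaply set up such a graph with $N\leq|V_1|,|V_2|\leq2N$, a vector $d\in[-1,1]^V$, and a function $\Phi(z)=\sum_e\phi_e(z_e)$ on $\R^E$ with the following properties.
\begin{enumerate}
\item Each $\phi_e$ is convex and piecewise linear, with slope $-1$ on $(-\infty,0)$ and slope $1$ on $(1,\infty)$.
It has $N^{O(1)}$ pieces, each accessible in $\Ot(1)$ operations.
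\item There exist $\pi^*\geq0$ and $p^*$ with $B\pi^*=d$, $\|\pi^*\|_1=N$ and $\|p^*\|_\infty\leq1/4$, such that $t^*:=B^\top p^*$ is a subgradient of $\Phi$ at $\pi^*$.
\item A vector $\pi^0$ with $B\pi^0=d$ and $\Phi(\pi^0)-\Phi(\pi^*)\leq N/8$ is known.
\item Any $\pi\in\R^E$ is cheaply converted into a coupling $\Pi$.
If $B\pi=d$, then
\[
\F(\Pi)\leq\min\F+\frac{\varepsilon L}{2}+\frac{16L}{N}\big(\Phi(\pi)-\Phi(\pi^*)\big).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Define $\psi_{ij}$ by dividing each of $[0,x_iy_j]$ and $[x_iy_j,m_{ij}]$ into $\lceil64N^2/\varepsilon^2\rceil$ equal intervals.
Then $\F\leq\widehat\F$.
Mix a minimizer of $\F$ with the coupling $(x_iy_j)$, giving the latter the weight $\varepsilon/8$.
This raises $\F$ by at most $\varepsilon L/4$.
Each entry of the mixture lies in a grid interval inside $[\varepsilon x_iy_j/16,m_{ij}]$, where $\gamma D_f(\cdot,x_iy_j)$ is $(16L/\varepsilon)$-Lipschitz by convexity.
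The total interpolation error at the mixture is thus at most $\varepsilon L/4$.
Hence a coupling $P$ minimizing $\widehat\F$ satisfies $\widehat\F(P)\leq\min\F+\varepsilon L/2$.

By Lemma~\ref{round}, $P$ minimizes $\widehat\F(w)/(16L)+\delta(w)/4$ on the box $\prod[0,m_{ij}]$.
The minimax theorem gives multipliers $p^*$ on rows and columns, with $\|p^*\|_\infty\leq1/4$, such that $p_i^*-p_j^*$ is a subgradient of $\psi_{ij}/(16L)$ on $[0,m_{ij}]$ at $P_{ij}$.
Put
\begin{equation}\label{infconv}
\phi_{ij}(z):=\min_{0\leq w\leq m_{ij}}\left(\frac{\psi_{ij}(w)}{16L}+|z-w|\right).
\end{equation}
Since $|p_i^*-p_j^*|\leq1$, this operation keeps both the value and this subgradient at $P_{ij}$.

Split row $i$ into $k_i:=\lceil Nx_i\rceil$ vertices with $d_v:=Nx_i/k_i$, and column $j$ into $k'_j:=\lceil Ny_j\rceil$ vertices with $d_v:=-Ny_j/k'_j$.
On each of the $k=k_ik'_j$ copies $e$ of an entry, set
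\[
\phi_e(z):=\frac Nk\phi_{ij}\Big(\frac{kz}{N}\Big),\qquad\pi^*_e:=\frac{NP_{ij}}{k},\qquad\pi^0_e:=\frac{Nx_iy_j}{k},
\]
and copy $p^*$.
This gives (1)--(3).

For (4), let $Nz_{ij}$ be the sum of $\pi_e$ over the copies, let $w_{ij}$ attain \eqref{infconv} for $z_{ij}$, and put $\Pi:=\Rd(w)$.
If $B\pi=d$, then $\delta(w)\leq2\|w-z\|_1$.
Lemma~\ref{round} and Jensen's inequality give
$\widehat\F(\Pi)\leq16L\sum\phi_{ij}(z_{ij})\leq16L\Phi(\pi)/N$, while $16L\Phi(\pi^*)/N=\widehat\F(P)$.
\end{proof}

From now on we work on this graph and put $n:=|V|\in[2N,4N]$.
For $S\subset V$, we denote by $\partial S$ the set of edges with exactly one end in $S$, and we write $a(\partial S):=\sum_{e\in\partial S}a_e$ and $d(S):=\sum_{v\in S}d_v$.

We quote two parallel graph algorithms.
The first is the expander decomposition of Chen, Meierhans, Probst Gutenberg and Saranurak \cite[Theorem~1.1]{CMPS}.
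The second is the hierarchical congestion approximator of Agarwal et al.~\cite{AKL}.

\begin{proposition}\label{tools}
There is $\Gamma=(\log N)^{O(1)}$ such that the following objects can be computed cheaply with high probability.
\begin{enumerate}
\item Given $E'\subset E$, a partition of $V$ such that at most $|E'|/4$ edges of $E'$ join different parts, and every subgraph of $(V,E')$ induced by a part has conductance at least $1/\Gamma$.
That is, each cut of this subgraph has at least $1/\Gamma$ times as many edges as the smaller of the degree sums of its two sides.
\item Given $a\in\R^E$ with entries in $[N^{-O(1)},N^{O(1)}]$, a laminar family $\cS$ of nonempty proper subsets of $V$ with the following properties.
It contains the singletons, and each vertex lies in at most $\Gamma$ of its members.
If $d'(V)=0$ and $|d'(S)|\leq W_S:=a(\partial S)$ for all $S\in\cS$, then $d'=Bg$ for some $g$ with $|g|\leq\Gamma a$.
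\end{enumerate}
\end{proposition}

We take $\Gamma\geq(\log N)^3$.
For $\omega\in\R^{\cS}$, set
\[
|\omega|_W:=\sum_SW_S|\omega_S|,\qquad\|\omega\|^2:=\sum_SW_S\omega_S^2,\qquad\|\omega\|_*^2:=\sum_S\omega_S^2/W_S.
\]
The first assertion below is essentially \cite[Lemma~3.2]{Wi}, and the second follows the method of~\cite{Sh}.

\begin{lemma}\label{tree}
Let $a$ and $\cS$ be as in Proposition~\ref{tools}\,(2).
\begin{enumerate}
\item Every $q\in\R^V$ equals a constant plus $\sum_S\omega_S1_S$, where
\[
|\omega|_W\leq\Gamma\langle a,|B^\top q|\rangle,\qquad\|\omega\|_\infty\leq\max q-\min q.
\]
\item Given $\kappa\in(0,1]$ and $d'$ with $d'(V)=0$, one can cheaply find $g',g''$ with $B(g'+g'')=d'$ and
\[
|g'|\leq2\Gamma\kappa a,\qquad\|g''\|_1\leq6\sum_S\big(|d'(S)|-\kappa W_S\big)_++\frac1N.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Regard $\cS\cup\{V\}$ as a tree with root $V$.

(1) By linear programming duality, the least value of $|\omega|_W$ is the maximum of $\langle d',q\rangle$ subject to $d'(V)=0$ and $|d'(S)|\leq W_S$.
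Writing $d'=Bg$ gives the first bound.
A representation amounts to an extension of $q$ from the leaves to the tree, with $\omega_S$ the increment from the parent of $S$ to $S$.
Truncating the extension to $[\min q,\max q]$ increases no $|\omega_S|$ and gives the second bound.

(2) Put $o_S:=(|d'(S)|-\kappa W_S)_+$.
We define $d''(S)\in[-\kappa W_S,\kappa W_S]$ from the root down, starting with $d''(V)=0$.
For the children $S'$ of $S$, first truncate $d'(S')$ to its interval.
Then move these numbers in one direction, inside their intervals, until their sum is $d''(S)$.
This is possible since $W_S\leq\sum W_{S'}$, and
\[
\sum_{S'}|d''(S')-d'(S')|\leq|d''(S)-d'(S)|+2\sum_{S'}o_{S'}.
\]
The vector $d''$ on the leaves therefore satisfies $\|d''-d'\|_1\leq2\sum o_S$.

Consider the game in which one player chooses $g$ with $|g|\leq\Gamma\kappa a$, the other chooses $S$ and a sign, and the payoff is $\pm(Bg-d'')(S)/(\kappa W_S)$.
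Its value is $0$, the payoffs are bounded by $\Gamma+1$, and a best response $g$ is found entrywise.
Thus $O(\Gamma^2\log n)$ cheap rounds of the multiplicative weights method~\cite{AHK} give $g$ with all payoffs at most $1/2$.
Repeat this on the remaining demand with $\kappa/2,\kappa/4,\dots$, for $O(\log N)$ times, and let $g'$ be the sum of the flows.
Finally, let $g''$ route $d'-Bg'$ on a spanning tree of diameter $3$.
\end{proof}

\section{Relaxation of the dual problem}
We write $A\lesssim A'$ if $A\leq\Gamma^cA'$ for an absolute constant $c$.
We put $\eta:=\Gamma^{-c_1}$, where the absolute constant $c_1$ is sufficiently large.
The exponents hidden in $\lesssim$ never depend on $c_1$, whereas those in $\Ot$ may.

The conjugate $\phi_e^*$ is $1$-Lipschitz on $[-1,1]$ and infinite elsewhere.
Set
\[
G_e(z,t):=\phi_e(z)+\phi_e^*(t)-zt\geq0,
\]
and $G(z,t):=\sum_eG_e(z_e,t_e)$ for vectors.
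Then $G(\pi,t^*)=\Phi(\pi)-\Phi(\pi^*)$ if $B\pi=d$, and
\begin{equation}\label{four}
G_e(z,t_e^*)+G_e(\pi_e^*,t)=G_e(z,t)+(z-\pi_e^*)(t-t_e^*).
\end{equation}

\begin{definition}
A \emph{frame} consists of $\pi,t\in\R^E$, $a,b\in[0,\infty)^E$, $p\in[-2,2]^V$ and $\chi\in[0,\infty)^V$ such that $B\pi=d$ and $|t-B^\top p|_e\leq\chi_i+\chi_j$ for all $e$.
Its \emph{size} is
\[
\sum_e\Big(\max_\pm G_e(\pi_e\pm a_e,t_e^*)+\max_\pm G_e(\pi_e^*,t_e\pm b_e)\Big)+\|\chi\|_1.
\]

A \emph{state of level} $\mu$ is a frame of size at most $\mu n$ with $a\geq\mu/(2n)$, together with a partition of $E$ into at most $\Gamma$ \emph{classes}.
Each class has a \emph{scale} $\sigma\in[\mu,2]$ and a family of disjoint \emph{clusters} $Q\subset V$.
We require that each edge $e$ of the class lies inside one of these clusters and satisfies $\sigma\leq\Gamma b_e+\mu$, and that
\begin{equation}\label{cover}
\sum_Q\min\{|Q\cap S|,|Q\setminus S|\}\leq\frac{\Gamma^3\sigma}{\eta\mu}\,a(\partial S)\qquad\text{for all }S\subset V.
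\end{equation}
\end{definition}

The size is a convex function of the frame, and a frame of finite size has $|t|+b\leq1$.
The process never needs to evaluate a size.

\begin{lemma}\label{start}
A state of level $2$ can be computed cheaply.
\end{lemma}
\begin{proof}
Take $\pi=\pi^0$, $a=1/n$, $t=-3/4$, $b=1/4$, $\chi=0$, and $p=-3/8$ on $V_1$, $p=3/8$ on $V_2$.
Since $G_e(\cdot,t_e^*)$ is $(3/2)$-Lipschitz, the first terms of the size add up to at most $N/8+3n/8$.
For $s\in[-1,-1/2]$ we have $s\leq t_e^*$, so the supremum defining $\phi_e^*(s)$ is attained in $[0,\pi_e^*]$, and $G_e(\pi_e^*,s)\leq2\pi_e^*$.
Hence the size is at most $2n$.

Use one class, with scale $2$ and the single cluster $V$.
Let $|S|\leq n/2$, and suppose by symmetry that $|S\cap V_1|\leq|V_1|/2$.
Then $|\partial S|\geq(N/2)\max\{|S\cap V_1|,|S\cap V_2|\}$, so $a(\partial S)\geq|S|/16$, which gives \eqref{cover}.
\end{proof}

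\begin{lemma}\label{cross}
For a frame of size at most $M$, let $\bar\pi:=\Rd(\pi_+)$, where we round to the marginals $|d|$.
Then
\[
\langle b,|\bar\pi-\pi^*|\rangle+\langle a,|B^\top(p-p^*)|\rangle=O(M),\qquad a\leq1+O(M).
\]
\end{lemma}
\begin{proof}
We have $G_e(z,t_e^*)\geq z_-/2$.
Hence $\|\pi_-\|_1\leq\|(\pi-a)_-\|_1\leq2M$, and $\|\bar\pi-\pi\|_1=O(M)$ by Lemma~\ref{round}.
It follows that
\[
\ell:=a+|\pi-\pi^*|\leq2\bar\pi+\pi^*+o\qquad\text{with }o\geq0,\ \|o\|_1=O(M).
\]
This proves the bound on $a$.
The row and column sums of $\bar\pi$ and $\pi^*$ are at most $1$, and $|t-B^\top p|\leq5$.
Therefore
\begin{equation}\label{defect}
\langle\ell,|t-B^\top p|\rangle\leq3\|\chi\|_1+5\|o\|_1=O(M).
\end{equation}

Let $M_e$ be the term of $e$ in the size.
By \eqref{four}, each of the four products $(\pi_e\pm a_e-\pi_e^*)(t_e\pm b_e-t_e^*)$ is at most $M_e$.
Their mean is $(\pi_e-\pi_e^*)(t_e-t_e^*)$.
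Hence each has absolute value at most $5M_e-4(\pi_e-\pi^*_e)(t_e-t^*_e)$.
Take the largest absolute value and sum over $e$.
Since $B(\pi-\pi^*)=0$, we get
\[
\langle\ell,b+|t-t^*|\rangle\leq5M-4\langle\pi-\pi^*,t-B^\top p\rangle=O(M).
\]
Together with \eqref{defect} and $b\leq1$, this proves the lemma.
\end{proof}

The next lemma plays the role of a barrier for an arbitrary convex cost.
It uses the midpoint of the $\nu$-subdifferential, whose Lipschitz continuity goes back to~\cite{Nu}.

\begin{lemma}\label{mid}
Let $\nu>0$ and $z\in\R$.
Write $\{s\mid G_e(z,s)\leq\nu\}=[\tau-b,\tau+b]$ and put $a:=\nu/(2b)$.
Then $b>0$, the numbers $\tau,a,b$ can be computed in $\Ot(1)$ operations, and $\tau$ is a nondecreasing $(4/\nu)$-Lipschitz function of $z$.
Moreover,
\[
\max_\pm G_e(z\pm a,t_e^*)\leq2G_e(z,t_e^*)+2\nu,\qquad
\max_\pm G_e(\pi_e^*,\tau\pm b)\leq2G_e(\pi_e^*,\tau)+2\nu.
\]
\end{lemma}
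\begin{proof}
The function $G_e(z,\cdot)$ is convex and piecewise linear on $[-1,1]$, and vanishes at some $s_0$.
So $b>0$, and the endpoints are found by binary search.
We have
\[
\tau+b=\inf_{h>0}\frac{\phi_e(z+h)-\phi_e(z)+\nu}{h}\leq1.
\]
The quotient exceeds $1$ for $h<\nu/2$.
For $h\geq\nu/2$ it is nondecreasing and $(4/\nu)$-Lipschitz in $z$.
The same argument applies to $\tau-b$.

Convexity gives $G_e(z,s)\geq a|s-s_0|-\nu$ for all $s$, and hence
\[
\phi_e(z\pm a)=\phi_e(z)+\sup_s\big(\pm as-G_e(z,s)\big)\leq\phi_e(z)\pm as_0+\nu.
\]
Thus $\phi_e(z+a)+\phi_e(z-a)-2\phi_e(z)\leq2\nu$.
By the definition of $b$, also $\phi_e^*(\tau+b)+\phi^*_e(\tau-b)-2\phi_e^*(\tau)\leq2\nu$.
The two inequalities follow, as $G_e\geq0$.
\end{proof}

Until the end of Proposition~\ref{descent}, we fix a state of level $\mu\in[\varepsilon/128,2]$ and put $M:=\mu n\geq1/64$.
We take $\bar\pi$ from Lemma~\ref{cross} and $\cS$ from Proposition~\ref{tools}\,(2).
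We also fix numbers $\nu_e\geq\eta M/n^2$ with $\sum\nu_e\leq2\eta M$.
Let $\tau_e(\cdot)$ be the function of Lemma~\ref{mid} for $\nu_e$, and let $\widetilde\Phi$ be a convex function with gradient $\tau(z):=(\tau_e(z_e))_e$.

A \emph{node} is a pair of a class and an endpoint of one of its edges.
We regard each edge as joining two nodes of its own class, and denote by $\sigma_v,\sigma_e$ the scale of the class of a node $v$ or an edge $e$.
Let $r$ be the least odd integer with $2^r\geq n^3$.
For $\Delta\in\R^E$, write $\Delta_e=\zeta_e^r$ and define
\begin{gather*}
X_v:=\frac r{r+1}\sum_{e\ni v}\zeta_e^{r+1},\qquad Y_e:=\max\{|\zeta_e|,\tfrac12\}^{r+1},\qquad Y_v:=\sum_{e\ni v}Y_e,\\
R(\Delta):=\eta\sum_v\sigma_v\Big(X_v+\frac{X_v^2}2\Big),\qquad\|\Delta\|_\sigma^2:=\sum_v\sigma_v\Big(\sum_{e\ni v}|\Delta_e|\Big)^2,
\end{gather*}
where $v$ runs over the nodes.
Then $Y_v\leq2X_v+n^{-2}$ and
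\begin{equation}\label{gradR}
\nabla_eR(\Delta)=\eta\sigma_e(2+X_i+X_j)\zeta_e.
\end{equation}
For $\omega\in\R^\cS$, put $p_\omega:=p+\sum_S\omega_S1_S$ and define the \emph{relaxed dual function}
\[
\Psi(\omega):=\max_{z\in\R^E}\Big(\langle p_\omega,Bz-d\rangle-\widetilde\Phi(z)-R(z-\bar\pi)\Big).
\]
Since $R$ is strictly convex and superlinear, there is a unique maximizer $z(\omega)=\bar\pi+\Delta(\omega)$.
The function $\Psi$ is convex and differentiable, and
\begin{equation}\label{kkt}
\tau(z(\omega))+\nabla R(\Delta(\omega))=B^\top p_\omega,\qquad\nabla_S\Psi(\omega)=(Bz(\omega)-d)(S).
\end{equation}

\begin{lemma}\label{smooth}
Put $\Lambda_0:=2\Gamma^5/(\eta\mu)$ and $\Lambda:=8r\Lambda_0/\eta=\Ot(1/\mu)$.
One can cheaply compute a matrix with $\Ot(n)$ nonzero entries which sends $\omega$ to a vector $u$ on the nodes such that
\begin{equation}\label{U}
(B^\top(p_\omega-p))_e=\sigma_e(u_i-u_j),\qquad\sum_v\sigma_vu_v^2\leq\Lambda_0\|\omega\|^2,\qquad\|u\|_1\leq\Lambda_0|\omega|_W.
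\end{equation}
Furthermore,
\[
\|\nabla\Psi(\omega)-\nabla\Psi(\omega')\|_*\leq\sqrt{\Lambda_0}\,\|\Delta(\omega)-\Delta(\omega')\|_\sigma\leq\Lambda\|\omega-\omega'\|.
\]
\end{lemma}
\begin{proof}
For a node $v$ in a cluster $Q$, define
\[
\sigma_vu_v:=\sum_{S\in\cS}\omega_S\big(1_S(v)-1_{\{|Q\cap S|>|Q|/2\}}\big).
\]
The sets containing more than half of $Q$ form a chain, so this sum has at most $2\Gamma$ nonzero coefficients.
In one class, the number of nodes whose sum involves a given $S$ is bounded by \eqref{cover}.
This and the Cauchy--Schwarz inequality prove \eqref{U}.

Along a line with direction $\delta\in\R^E$, outside finitely many points,
\[
\Big(X_v+\frac{X_v^2}2\Big)''\geq\frac{1+X_v}r\sum_{e\ni v,\ \delta_e\neq0}\frac{\delta_e^2}{|\zeta_e|^{r-1}}\geq\frac1{8r}\Big(\sum_{e\ni v}|\delta_e|\Big)^2,
\]
because $\sum_{e\ni v}|\zeta_e|^{r-1}\leq4Y_v\leq8(1+X_v)$.
Take $\delta:=\Delta(\omega)-\Delta(\omega')$.
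By \eqref{kkt}, the monotonicity of $\tau$, and \eqref{U},
\[
\frac\eta{8r}\|\delta\|_\sigma^2\leq\langle B^\top(p_\omega-p_{\omega'}),\delta\rangle\leq\sqrt{\Lambda_0}\,\|\omega-\omega'\|\,\|\delta\|_\sigma.
\]
The second inequality here holds with any vector in place of $\omega-\omega'$, and so it also bounds the difference of the gradients.
\end{proof}

Let $\omega^\circ$ be the minimizer of
\[
H(\omega):=\Psi(\omega)+\frac\eta2\|\omega\|^2\qquad\text{on}\qquad\Omega:=\{\omega\mid|\omega|_W\leq M/\eta\}.
\]
There are $\kappa\geq0$ and $s_S\in[-1,1]$ such that
\begin{equation}\label{mult}
\nabla_S\Psi(\omega^\circ)=-W_S(\eta\omega_S^\circ+\kappa s_S),\qquad s_S\omega^\circ_S=|\omega^\circ_S|,\qquad\kappa|\omega^\circ|_W=\kappa M/\eta.
\end{equation}

\begin{lemma}\label{bias}
We have $\|\omega^\circ\|^2+\|\Delta(\omega^\circ)\|_\sigma^2\lesssim M$ and $\kappa\leq\eta$.
If $\|\omega-\omega^\circ\|\leq2\sqrt{M/\eta}$, then $\|\Delta(\omega)\|_\sigma=\Ot(\sqrt n)$, and the corresponding $\zeta$ satisfies $|\zeta|\leq2$.
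If
\begin{equation}\label{target}
\omega\in\Omega,\qquad H(\omega)-H(\omega^\circ)\leq\eta^3M/\Lambda,
\end{equation}
then $z=z(\omega)$ satisfies
\begin{equation}\label{small}
G(z,t^*)+G(\pi^*,\tau(z))+R(z-\bar\pi)+\sum_S\big(|(Bz-d)(S)|-3\eta W_S\big)_+\lesssim\eta M.
\end{equation}
\end{lemma}
\begin{proof}
By Lemmas~\ref{tree} and~\ref{cross}, there is $\omega^*$ such that $p_{\omega^*}-p^*$ is constant, $|\omega^*|_W\lesssim M$ and $\|\omega^*\|_\infty\leq5$.
Thus $\|\omega^*\|^2\lesssim M$.
For $\Delta^*:=\pi^*-\bar\pi$ we have $|\Delta^*|\leq1$ and $X_v\leq\sum_{e\ni v}|\Delta_e^*|\leq2$.
Hence Lemma~\ref{cross} gives
\[
R(\Delta^*)\leq4\eta\sum_e(\Gamma b_e+\mu)|\Delta^*_e|\lesssim\eta M.
\]
For any $\omega$, let $\mathcal E(\omega)\geq0$ be the sum of the first three terms of \eqref{small}.
By \eqref{kkt},
\[
\langle\nabla\Psi(\omega),\omega-\omega^*\rangle=\langle z-\pi^*,\tau(z)-t^*\rangle+\langle\Delta(\omega)-\Delta^*,\nabla R(\Delta(\omega))\rangle.
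\]
Using \eqref{four}, $G(z,\tau(z))\leq2\eta M$ and the convexity of $R$, we obtain
\begin{equation}\label{key}
\mathcal E(\omega)\leq\langle\nabla\Psi(\omega),\omega-\omega^*\rangle+2\eta M+R(\Delta^*).
\end{equation}
Since $|\omega^*|_W\leq M/(2\eta)$, it follows from \eqref{mult} that
\begin{equation}\label{atmin}
\langle\nabla\Psi(\omega^\circ),\omega^\circ-\omega^*\rangle\leq\frac\eta2\|\omega^*\|^2-\frac\eta2\|\omega^\circ\|^2-\frac{\kappa M}{2\eta}.
\end{equation}
Consequently $\mathcal E(\omega^\circ)+\eta\|\omega^\circ\|^2+\kappa M/\eta\lesssim\eta M$.
As $\sum_{e\ni v}|\Delta_e|\leq2Y_v\leq4X_v+2n^{-2}$, this proves the first assertion.
The second follows from Lemma~\ref{smooth}, because then $|\Delta_e(\omega)|=\Ot(\sqrt{n/\mu})\leq2^r$.

Assume \eqref{target} and put $g:=\nabla\Psi(\omega)-\nabla\Psi(\omega^\circ)$.
The optimality of $\omega^\circ$ gives
\[
\Psi(\omega)-\Psi(\omega^\circ)-\langle\nabla\Psi(\omega^\circ),\omega-\omega^\circ\rangle+\frac\eta2\|\omega-\omega^\circ\|^2\leq\frac{\eta^3M}\Lambda.
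\]
Since $\Psi$ is convex with $\Lambda$-Lipschitz gradient, $\|g\|_*^2\leq2\eta^3M$.
Moreover $\|\omega-\omega^*\|^2\lesssim M$ and
\[
\langle\nabla\Psi(\omega^\circ),\omega-\omega^\circ\rangle\leq H(\omega)-H(\omega^\circ)+\frac\eta2\|\omega^\circ\|^2\lesssim\eta M.
\]
Adding $\langle g,\omega-\omega^*\rangle$ and \eqref{atmin}, we deduce $\mathcal E(\omega)\lesssim\eta M$ from \eqref{key}.
Finally, \eqref{mult} yields
\[
|\nabla_S\Psi(\omega)|\leq\eta W_S(1+|\omega^\circ_S|)+|g_S|\leq3\eta W_S+\eta W_S(\omega_S^\circ)^2+\frac{g_S^2}{\eta W_S}.
\]
The sum over $S$ of the last two terms is $\lesssim\eta M$.
\end{proof}

\begin{proposition}\label{newframe}
Given $\omega$ satisfying \eqref{target}, and $z(\omega)$ up to an error $N^{-c}$ for a large constant $c$, one can cheaply compute a frame of size at most $M/4$ whose components $a^+,b^+$ satisfy $a_e^+b_e^+\geq\nu_e/4$ for all $e$.
\end{proposition}
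\begin{proof}
Suppose first that $z=z(\omega)$ is known exactly.
Let $\tau,\tilde a,\tilde b$ be the vectors given by Lemma~\ref{mid} at $z$.
We repair the infeasibility of $z$ and $\tau$ by mixing in the old frame with weight $\beta:=\sqrt\eta$.
Put $a^+:=(1-\beta)\tilde a$ and $b^+:=(1-\beta)\tilde b$, so that $a^+_eb^+_e\geq\nu_e/4$.

By \eqref{small} and Lemma~\ref{tree}\,(2), we find $g',g''$ with $B(z+g'+g'')=d$, $|g'|\leq6\Gamma\eta a\leq\beta a$ and $\|g''\|_1\lesssim\eta M$.
Set $\pi^+:=(1-\beta)(z+g'+g'')+\beta\pi$.
Then
\[
\pi^+\pm a^+=(1-\beta)(z\pm\tilde a)+\beta\Big(\pi+\frac{1-\beta}\beta g'\Big)+(1-\beta)g'',
\]
and the middle bracket lies between $\pi-a$ and $\pi+a$.
Convexity, the Lipschitz continuity of $G_e(\cdot,t_e^*)$, Lemma~\ref{mid} and \eqref{small} give
$\sum_e\max_\pm G_e(\pi_e^+\pm a_e^+,t_e^*)\lesssim\beta M$.

Define $\chi'$ at a vertex as $2\eta\mu$ plus the sum of $2\eta\sigma_vX_v$ over the nodes $v$ of that vertex.
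Then $\|\chi'\|_1\leq2\eta M+2R(z-\bar\pi)\lesssim\eta M$.
By \eqref{gradR}, \eqref{kkt}, $|\zeta|\leq2$ and $\sigma_e\leq\Gamma b_e+\mu$,
\begin{equation}\label{dualdefect}
|B^\top p_\omega-\tau|_e\leq\beta b_e+\chi'_i+\chi'_j.
\end{equation}
Let $o_e$ be the truncation of $(B^\top p_\omega-\tau)_e$ to $[-\beta b_e,\beta b_e]$, and set
\[
t^+:=(1-\beta)(\tau+o)+\beta t,\qquad p^+:=(1-\beta)p_\omega+\beta p,\qquad\chi^+:=\chi'+\beta\chi.
\]
Then $|t^+-B^\top p^+|_e\leq\chi_i^++\chi_j^+$ and $\|\chi^+\|_1\lesssim\beta M$.
The same convexity argument gives $\sum_e\max_\pm G_e(\pi_e^*,t_e^+\pm b_e^+)\lesssim\beta M$, and in particular $|t^+|\leq1$.

It remains to bound $p^+$.
Let $i_0\in V_1$ and $j_0\in V_2$ minimize $\chi^+$ on their sides, and add a constant to $p^+$ so that $p^+_{j_0}=0$.
The edges at $j_0$ and at $i_0$ show that $|p_v^+|\leq2+\chi_v^++2\chi^+_{i_0}+\chi^+_{j_0}$ for every vertex $v$.
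Hence truncating $p^+$ to $[-2,2]$ changes it by at most $13\|\chi^+\|_1$ in $\ell^1$.
We add the absolute value of this change to $\chi^+$.
The resulting frame has size $\lesssim\sqrt\eta\,M$, which is at most $M/4$ by the choice of $\eta$.

If $z$ is an approximation, we apply Lemma~\ref{mid} at this approximation.
On the relevant polynomially bounded set, all quantities in \eqref{small} and \eqref{dualdefect} are $N^{O(1)}$-Lipschitz in $z$.
So both estimates persist after adding $\eta\mu$ to $\chi'$, and the proof is unchanged.
\end{proof}

\section{Gradient descent on a space of cuts}
We first show that, along a trajectory which is short in $\ell^1$, the gradient of $\Psi$ can be followed without reading all the edges at each step.

\begin{lemma}\label{oracle}
Let $N^{-O(1)}\leq\xi\leq\mu/(10^5r^2)$ and $T=\Ot(\mu^{-1/2})$.
Suppose that $\omega^1,\dots,\omega^T\in\Omega$ are presented one at a time, possibly depending on earlier answers, and that
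\[
\|\omega^k-\omega^\circ\|\leq2\sqrt{M/\eta},\qquad\sum_k|\omega^{k+1}-\omega^k|_W=\Ot(M).
\]
With high probability, one can answer each $\omega^k$ by a vector $g^k$ with
\begin{equation}\label{noise}
\|g^k-\nabla\Psi(\omega^k)\|_*\leq\Ot(\xi/\mu)\big(\|\omega^k-\omega^\circ\|+\sqrt{\mu M}\big),
\end{equation}
using total depth $\Ot(T)$ and total work $\Ot(N^2+TN\min\{N,\xi^{-2}\})$.
The factor hidden in \eqref{noise} does not depend on $\xi$.
For a single such point, $z(\omega^k)$ can be computed cheaply up to an error $N^{-c}$, for any constant $c$.
\end{lemma}
\begin{proof}
The first equation in \eqref{kkt} decouples over the classes.
We treat one class, of scale $\sigma$.
A \emph{configuration} is a pair $(w,\lambda)$ of vectors on its nodes with $\lambda\geq1$.
It determines $\zeta_e$ through
\begin{equation}\label{scalar}
\frac{\tau_e(\bar\pi_e+\zeta_e^r)-(B^\top p)_e}{\eta\sigma}+\theta_e\zeta_e=w_e,\qquad\theta_e:=\lambda_i+\lambda_j,\quad w_e:=w_i-w_j.
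\end{equation}
The first term is continuous and nondecreasing in $\zeta_e$.
Thus $\zeta_e$ is unique, and bisection finds it up to $N^{-c}$ in $\Ot(1)$ operations.
The configuration also determines the node vectors $X$, $Y$, $Z_v:=\sum_{e\ni v}\zeta_e^r$ and the residual $\rho:=1+X-\lambda$.

For a query $\omega$ we take $w:=u/\eta$, with $u$ as in Lemma~\ref{smooth}.
Let $X^\sharp,Z^\sharp$ belong to $\Delta(\omega)$.
By \eqref{gradR} and \eqref{kkt}, the configuration with $\lambda^\sharp:=1+X^\sharp$ reproduces $\Delta(\omega)$ and has residual $0$.
Call a configuration \emph{good} if $Y_v\leq40r\lambda_v$ for all $v$.
In particular $(w,\lambda^\sharp)$ is good.
Throughout the proof, $q\in\{1,2\}$.

\smallskip\noindent\emph{Step 1: sensitivity.}
Consider two configurations, and put $\bar\zeta_e:=\max\{|\zeta_e|,|\zeta'_e|,1/2\}$.
Subtracting their equations \eqref{scalar} gives
\begin{equation}\label{sens}
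|\zeta_e'-\zeta_e|\leq\frac{|w_e'-w_e|+\bar\zeta_e|\theta_e'-\theta_e|}{\max\{\theta_e,\theta_e'\}}.
\end{equation}
Hence both $\zeta_e^r$ and $\zeta_e^{r+1}$ change by at most
\begin{equation}\label{ke}
k_e\big(|w_e'-w_e|+|\theta_e'-\theta_e|\big),\qquad k_e:=8r\big(Y_e/\theta_e+Y_e'/\theta_e'\big).
\end{equation}
If both configurations are good, then $\sum_{e\ni v}k_e\leq K:=640r^2$ for all $v$.
By the Schur test,
\begin{equation}\label{lip}
\max\{\|X'-X\|_q,\|Z'-Z\|_q\}\leq2K\big(\|w'-w\|_q+\|\lambda'-\lambda\|_q\big).
\end{equation}

For fixed $w_e$, equation \eqref{scalar} shows that $|\zeta_e|$ is nonincreasing and $\theta_e|\zeta_e|$ is nondecreasing in $\theta_e$.
So, if $w'=w$, then
\begin{equation}\label{J}
X'-X=-J(\lambda'-\lambda),\qquad J=\sum_ek'_e(1_i+1_j)(1_i+1_j)^\top,\qquad0\leq k_e'\leq k_e.
\end{equation}
The matrix $J$ is symmetric and diagonally dominant, so $(I+J)^{-1}$ has norm at most $1$ on $\ell^q$.
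Comparing with $\lambda^\sharp$, we get
\begin{equation}\label{res}
\|\lambda-\lambda^\sharp\|_q\leq\|\rho\|_q,\qquad\|Y\|_q\leq2\|X\|_q+1\leq2\|X^\sharp\|_q+4\|\rho\|_q+1.
\end{equation}

\smallskip\noindent\emph{Step 2: two moves which preserve goodness.}
When a new query changes $w$ to $w'$, we put $\lambda':=\lambda+2|w'-w|$.
If $\zeta'_e>\max\{\zeta_e,1/2\}$, then subtracting \eqref{scalar} would give $w_e'-w_e>(\theta_e'-\theta_e)/2\geq|w'_e-w_e|$, which is impossible.
The negative side is symmetric.
Thus $Y'_e\leq Y_e$ and goodness is preserved.
By \eqref{lip}, $\|\rho\|_q$ grows by $\Ot(\|w'-w\|_q)$.

The second move keeps $w$.
Given estimates $\widehat X_v\geq0$ with $|\widehat X_v-X_v|\leq\xi Y_v$, we put
\[
\lambda':=(1-h)\lambda+h(1+\widehat X),\qquad h:=1/(2K).
\]
Since $\theta_e'\geq(1-h)\theta_e$, we have $Y_e'\leq(1-h)^{-r-1}Y_e\leq(1+4rh)Y_e$.
If $Y_v\leq20r\lambda_v$, this gives $Y_v'\leq40r\lambda'_v$.
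Otherwise $1+\widehat X_v\geq Y_v/4\geq5r\lambda_v$, so $\lambda_v'\geq(1+4rh)\lambda_v$ and the conclusion is the same.

By \eqref{J}, the new residual is
\[
\rho'=\big((1-h)I-hJ\big)\rho-h(I+J)(\widehat X-X).
\]
As $J_{vv}\leq K$, the absolute row sums of these two symmetric matrices are at most $1-h$ and $2$, respectively.
With \eqref{res} and $\xi\leq h/16$, we obtain
\begin{equation}\label{contract}
\|\rho'\|_q\leq(1-h/2)\|\rho\|_q+4\xi(\|X^\sharp\|_q+1).
\end{equation}

\smallskip\noindent\emph{Step 3: answering a query.}
At the first query we start from a constant $\lambda=N^{O(1)}$ so large that $|\zeta|\leq1/2$, which is good.
At each later query we make the first move.
In either case we then make the second move $\Ot(1)$ times.
The initial residual is polynomially bounded, so \eqref{contract} leads to
\begin{equation}\label{done}
\|\rho\|_q\leq9\xi(\|X^\sharp\|_q+1)/h.
\end{equation}
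Take estimates with $|\widehat Z_v-Z_v|\leq\xi Y_v$.
Then \eqref{lip}, \eqref{res} and \eqref{done} give
$\|\widehat Z-Z^\sharp\|_2\leq\Ot(\xi)(\|X^\sharp\|_2+1)$.

Since $B\bar\pi=d$, the gradient $\nabla\Psi(\omega)$ is obtained by applying the transpose of the matrix in Lemma~\ref{smooth} to $(\pm\sigma_vZ^\sharp_v)_v$, with the sign $+$ on $V_1$ and $-$ on $V_2$.
We answer with $\widehat Z$ in place of $Z^\sharp$.
By Lemma~\ref{bias}, $X_v^\sharp\leq2\sum_{e\ni v}|\Delta_e(\omega)|$.
Summing over the classes and using \eqref{U}, we bound the error by $\Ot(\xi)\sqrt{\Lambda_0}\,(\|\Delta(\omega)\|_\sigma+1)$.
Now \eqref{noise} follows from Lemmas~\ref{smooth} and~\ref{bias}.

The last assertion of the lemma follows from the same iteration, with $\xi$ a small inverse power of $N$ and all sums computed in full, by \eqref{sens}, \eqref{res} and \eqref{done}.

\smallskip\noindent\emph{Step 4: the cost.}
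By \eqref{U}, the total $\ell^1$-length traveled by $w$ is $\Ot(\Lambda_0M)=\Ot(n)$.
By Lemma~\ref{bias} and $\sigma\geq\mu$, we always have $\|X^\sharp\|_1\leq\sqrt n\,\|X^\sharp\|_2=\Ot(n/\sqrt\mu)$.
A second move changes $\lambda$ by $h(\rho+\widehat X-X)$.
Hence \eqref{res}--\eqref{done} show that, during a query other than the first, $\lambda$ travels the $\ell^1$-length $\Ot(\|w'-w\|_1+\xi n/\sqrt\mu)$.
Since $T\xi/\sqrt\mu=\Ot(1)$, the total length traveled by $\lambda$ after the first query is also $\Ot(n)$.

We store an old value $\bar Y_e$ for each edge.
To \emph{scan} a node is to recompute these values on its edges.
We scan all nodes after every move of the first query.
Later, we scan $v$ after a move whenever the length traveled by $(w_v,\lambda_v)$ since its last scan exceeds $1/(8r)$.
Thus there are $\Ot(n)$ scans in all, each of work $\Ot(n)$.
By \eqref{sens} and $\theta_e\geq2$, the current $\zeta_e$ differs from the stored one by at most $\bar\zeta_e/(4r)$.
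So $\bar Y_e$ and $Y_e$ agree up to an absolute constant factor.

Each node keeps its values $\bar Y_e$ in a binary tree of partial sums.
These trees are updated in depth $\Ot(1)$, with logarithmic work per changed leaf.
To estimate $X_v$ or $Z_v$, we draw $\Ot(\xi^{-2})$ fresh independent edges at $v$ with probabilities proportional to $\bar Y_e$, and average the corresponding terms divided by their probabilities.
Each quotient is $O(Y_v)$.
By Hoeffding's inequality, conditionally on the past, the error is at most $\xi Y_v/2$ with high probability.
If $\xi^{-2}>n$, we sum over all edges at $v$ instead.
Since $Y_v\geq2^{-r-1}$, the errors of bisection can be made smaller than $\xi Y_v/2$ as well.
Apart from the scans, a move therefore has work $\Ot(n\min\{n,\xi^{-2}\})$.
This proves the stated bounds.
\end{proof}

We use the form of Nesterov's accelerated method given in~\cite{AT}, and treat the errors as in~\cite{SLB}.

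\begin{proposition}\label{descent}
With high probability, one can find $\omega$ satisfying \eqref{target} with depth $\Ot(\mu^{-1/2})$ and work
\begin{equation}\label{work}
\Ot\big(N^2+N\mu^{-1/2}\min\{N,\mu^{-2}\}\big).
\end{equation}
\end{proposition}
\begin{proof}
Put $D_0:=\eta\sqrt{M/\Lambda}$.
In Lemma~\ref{oracle}, take $\xi$ to be $\mu$ divided by a large power of $\Gamma$.
Adding the gradient of the quadratic term, we obtain estimates $g^k$ of $\nabla H(\omega^k)$ with
\[
\delta_k:=\|g^k-\nabla H(\omega^k)\|_*\leq\frac\eta{400}\big(\|\omega^k-\omega^\circ\|+D_0\big).
\]
Let $\alpha_k:=k/(4\Lambda)$ and $A_k:=\alpha_1+\dots+\alpha_k$, so that $2\Lambda\alpha_k^2\leq A_k$.
Let $T_0=\Ot(\mu^{-1/2})$ be the least integer with $A_{T_0}\geq16/\eta$.
Then $A_{T_0}\leq64/\eta$.

A \emph{run} starts from $\bar\omega^0=\hat\omega^0\in\Omega$ with $\|\bar\omega^0-\omega^\circ\|\leq D$, where $D\geq D_0$.
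For $1\leq k\leq T_0$, it sets
\begin{align*}
\omega^k&:=(A_{k-1}\bar\omega^{k-1}+\alpha_k\hat\omega^{k-1})/A_k,\\
\hat\omega^k&:=\operatorname*{argmin}_{\omega\in\Omega}\Big(\alpha_k\langle g^k,\omega\rangle+\tfrac12\|\omega-\hat\omega^{k-1}\|^2\Big),\\
\bar\omega^k&:=(A_{k-1}\bar\omega^{k-1}+\alpha_k\hat\omega^k)/A_k.
\end{align*}
The middle line is a soft thresholding with one common threshold, found by sorting.
It has work $\Ot(n)$ and depth $\Ot(1)$.

Since $H$ is convex with $2\Lambda$-Lipschitz gradient,
\[
A_kH(\bar\omega^k)\leq A_{k-1}H(\bar\omega^{k-1})+\alpha_k\big(H(\omega^\circ)+\langle\nabla H(\omega^k),\hat\omega^k-\omega^\circ\rangle\big)+\tfrac12\|\hat\omega^k-\hat\omega^{k-1}\|^2.
\]
The minimality of $\hat\omega^k$ gives
\[
2\alpha_k\langle g^k,\hat\omega^k-\omega^\circ\rangle+\|\hat\omega^k-\hat\omega^{k-1}\|^2\leq\|\hat\omega^{k-1}-\omega^\circ\|^2-\|\hat\omega^k-\omega^\circ\|^2.
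\]
Define $P_k\geq0$ by $P_k^2:=2A_k(H(\bar\omega^k)-H(\omega^\circ))+\|\hat\omega^k-\omega^\circ\|^2$.
The two inequalities give $P_k^2\leq P_{k-1}^2+2\alpha_k\delta_kP_k$, whence $P_k\leq P_{k-1}+2\alpha_k\delta_k$.

The point $\omega^k$ is a convex combination of $\hat\omega^0,\dots,\hat\omega^{k-1}$.
By induction, therefore, $\|\omega^k-\omega^\circ\|\leq2D$ and
\[
P_k\leq D+2A_k\cdot\frac{3\eta D}{400}\leq2D.
\]
It follows that $H(\bar\omega^{T_0})-H(\omega^\circ)\leq\eta D^2/8$, and strong convexity gives $\|\bar\omega^{T_0}-\omega^\circ\|\leq D/2$.

By Lemma~\ref{bias}, the first run may start from $0$ with $D=\sqrt{M/\eta}$.
Each further run starts from the previous $\bar\omega^{T_0}$, with $D$ replaced by $\max\{D/2,D_0\}$.
After $O(\log N)$ runs, a run with $D=D_0$ yields \eqref{target}.

All points lie in $\Omega$, and $\alpha_k/A_k=2/(k+1)$.
Hence $|\omega^{k+1}-\omega^k|_W=O(M/(\eta k))$ within a run, and the whole sequence of queries has length $\Ot(M)$.
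The hypotheses of Lemma~\ref{oracle} thus hold, and that lemma gives the cost.
\end{proof}

One application of Proposition~\ref{newframe} reduces the size, but it need not provide clusters for all edges.
We therefore repeat it, concentrating the weights $\nu_e$ on the edges not yet covered.

\begin{proposition}\label{halve}
Let $\mu\in[\varepsilon/128,2]$ be a power of $2$.
From a state of level $\mu$ one can compute, with high probability, a state of level $\mu/2$ with depth $\Ot(\mu^{-1/2})$ and work \eqref{work}.
\end{proposition}
\begin{proof}
We keep the given state fixed and proceed in rounds, starting with $U:=E$.
In a round, put $\nu_e:=\eta M/|U|$ on $U$ and $\nu_e:=\eta M/n^2$ elsewhere.
Proposition~\ref{descent}, the last assertion of Lemma~\ref{oracle}, and Proposition~\ref{newframe} give a frame of size at most $M/4$ with $a_e^+b_e^+\geq\eta M/(4|U|)$ on $U$.

Group the edges of $U$ by the least power of two $\sigma\geq\max\{b_e^+,\mu/2\}$.
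There are at most $k_1=O(\log N)$ groups.
Apply Proposition~\ref{tools}\,(1) to each group.
From each part, delete simultaneously all vertices whose degree inside the part is less than $|U|/(4k_1n)$.
The remaining sets are the clusters of a new class of scale $\sigma$, which consists of the edges of the group lying inside them.
Over all groups, at most $|U|/4$ edges join different parts, and at most $|U|/4$ more are lost by the deletions.
So the new classes contain at least half of $U$.
For each new class and each $S\subset V$, the conductance bound gives
\begin{equation}\label{newcover}
a^+(\partial S)\geq\frac{\eta M}{4|U|\sigma}\cdot\frac{|U|}{4k_1n\Gamma}\sum_Q\min\{|Q\cap S|,|Q\setminus S|\}.
\end{equation}
We remove the new classes from $U$ and go to the next round.

The set $U$ is empty after $k_2=O(\log N)$ rounds.
Average the $k_2$ frames, and add $\mu/(4n)$ to every $a_e$.
The size is at most $M/4+(3/2)|E|\mu/(4n)\leq M/2$.
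There are at most $k_1k_2\leq\Gamma$ classes.
The new $a$ and $b$ dominate $a^+/k_2$ and $b^+/k_2$ of every round.
Hence each edge satisfies $\sigma\leq2b_e^++\mu/2\leq\Gamma b_e+\mu/2$.
Since $8k_1k_2\leq\Gamma^2$, inequality \eqref{newcover} implies \eqref{cover} at level $\mu/2$.
\end{proof}

\begin{theorem}\label{main}
Let $C\in M_N(\R)$, let $x,y$ be probability vectors, let $\gamma\geq0$, and let $f$ be continuous and convex on $[0,1]$ and differentiable on $(0,1]$.
For $\varepsilon\in(0,1/2]$, there is a randomized process with
\[
\text{depth}\quad\Ot(\varepsilon^{-1/2})\qquad\text{and}\qquad\text{work}\quad\Ot(N^2+N\varepsilon^{-5/2})
\]
which has the following properties.
\begin{enumerate}
\item At every moment it holds a coupling between $x$ and $y$, and the value of $\F$ at this coupling never increases.
\item With probability at least $1-\min\{\varepsilon,1/N\}$, the final coupling $\Pi$ satisfies
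\[
\F(\Pi)\leq\min\F+\varepsilon L.
\]
\end{enumerate}
If $\varepsilon\geq1/N$, the work is also $\Ot(N^2\varepsilon^{-1/2})$.
The hidden factors do not depend on $C,x,y,\gamma$ or $f$.
\end{theorem}
\begin{proof}
We start with the coupling $(x_iy_j)$, which is a minimizer if $L=0$.
Let $L>0$, and suppose first that the assumptions on $N$ in Section~2 hold.
Apply Proposition~\ref{reduce} and Lemma~\ref{start}.
Then apply Proposition~\ref{halve} until the level is at most $\varepsilon/128$.
After each application, convert the component $\pi$ into a coupling by Proposition~\ref{reduce}\,(4), and retain it if it lowers $\F$.
We stop if the prescribed work or depth is exceeded, so these bounds and (1) hold whatever the random choices are.

There are $N^{O(1)}$ randomized subroutines and estimates, so all of them succeed with probability at least $1-1/N$.
In that case the last state satisfies $\Phi(\pi)-\Phi(\pi^*)\leq\varepsilon n/128\leq\varepsilon N/32$, and Proposition~\ref{reduce}\,(4) gives (2).
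Summing the costs over the $O(\log(1/\varepsilon))$ levels gives the depth and both bounds on the work.

In general, we add points of zero mass until the assumptions on $N$ hold.
This changes neither $\F$ nor $L$.
If points are added, their total number is $O(1/\varepsilon)$, and \eqref{work} is $\Ot(\varepsilon^{-5/2})$.
If $\varepsilon\geq1/N$, then $N$ grows by at most a constant factor.
\end{proof}

\begin{corollary}\label{cor}
Assume in addition that $f$ is strictly convex and $\gamma>0$, and let $P^\gamma$ be the minimizer of $\F$.
Run the process for $\varepsilon=2^{-1},2^{-2},\dots$, and let $\Pi^k$ be the best coupling found in the first $k$ runs.
These runs have total depth $\Ot(2^{k/2})$.
Almost surely, $\Pi^k\to P^\gamma$ and
\[
\F(\Pi^k)-\F(P^\gamma)\leq2^{-k}L
\]
for all large $k$.
For $f(s)=s\log s$, this inequality implies $\|\Pi^k-P^\gamma\|_1^2\leq2^{1-k}L/\gamma$.
\end{corollary}
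\begin{proof}
The failure probabilities are summable, so the Borel--Cantelli lemma gives the inequality.
Convergence follows from compactness and the uniqueness of $P^\gamma$.
For $f(s)=s\log s$, the Lagrange conditions of \cite[Lemma~3.7]{Ta} show that $\F(\Pi)-\F(P^\gamma)$ is $\gamma$ times the Kullback--Leibler divergence of $\Pi$ from $P^\gamma$.
Pinsker's inequality finishes the proof.
\end{proof}

\begin{remark}
For $N^{-2/5}\leq\varepsilon\leq1/2$, the work in Theorem~\ref{main} is that of writing down an $N\times N$ matrix, up to logarithms.
We do not obtain nearly linear work for smaller $\varepsilon$.
There the methods of \cite{BGJV,CKL,Wi} use less work on the costs to which they apply.
In the Kullback--Leibler case, the method of \cite{CMTV} takes fewer steps once $\varepsilon$ is below about $(\gamma/L)^2$.
The logarithmic exponents in our bounds are large, and we make no claim about practical running times.
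\end{remark}

\end{document}
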